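# A Short Proof of Exactness for the Multiplicative Factorization of Multi-Valued NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang and Jin introduced a Multiplicative Factorization (MF) of multi-valued Non-Impeding Noisy-AND (NIN-AND) tree models. Their main theorem states that the MF reproduces the Conditional Probability Table (CPT) of the model exactly. We prove this theorem from one telescoping sum and one induction, treating dual and direct gates together. For effects with at least three values, the proof applies to their potentials without change. For binary effects, we show that the theorem is false as stated, and that changing one entry of the potentials on internal links repairs it. The same proof covers the repaired case.

*Keywords:* Bayesian networks, causal independence models, multiplicative factorization, NIN-AND tree models, NAT models.

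## 1. Introduction

A NIN-AND Tree (NAT) model [2] specifies the CPT of an effect from single-causal probabilities and a tree of gates. Dual gates express reinforcement among causes, and direct gates express undermining. To make such models usable by standard inference algorithms, Xiang and Jin [1] replaced the CPT by a product of small, possibly negative, potentials. Their main theorem (Theorem 9 of [1]) asserts that summing the added variables out of this product recovers the CPT. Their proof analyzes four gate MFs separately, through five potential traits, thirteen propositions, seven preparatory theorems and the known MF of noisy-MAX. We know of no other proof.

Several ideas used here come from earlier work. Takikawa and D'Ambrosio [3] factorized noisy-MAX by multiplying cumulative probabilities and taking differences. Díez and Galán [4] did so with a single auxiliary variable, and Vomlel [5] described such factorizations by attaching a set to each auxiliary state. The extra output value that flags inactive causes is part of the design in [1]. So is the observation that only a few auxiliary configurations contribute. Xiang and Loker [6] later converted NAT models into ordinary Bayesian network segments. As we recall it, that different representation also reserves a value for inactive causes.

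Our contribution is a common description of all gates. Every contributing configuration of auxiliary variables corresponds to a set of output values. The link potentials measure an input on these sets, the gate multiplies the measurements, and the family potential turns the products back into a distribution. A subtree with no active cause measures 1 on every set. This gives a short, self-contained proof for every NAT, which uses the definitions of [1] and none of its results. The potentials are unchanged when the effect has at least three values. For a binary effect we amend one entry, and we give a counterexample to the unamended statement.

Secs. 2 and 3 define NAT models and their MF. Sec. 4 contains the whole proof. Sec. 5 gives the counterexample, and Sec. 6 notes a consequence for space complexity.

## 2. Multi-Valued NAT Models

We identify the values of a variable with their indices, where 0 is *inactive* and all others are *active*. The effect $e$ has domain $\{0,\dots,\eta\}$, with $\eta\ge1$. Vectors are indexed by $\{0,\dots,\eta+1\}$, and a distribution of $e$ is a vector whose last entry is 0. We write $\delta_k$ for the $k$th unit vector, $x(A)$ for $\sum_{k\in A}x(k)$, and $[\,\cdot\,]$ for the indicator of a condition.

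A NAT is a tree directed from its roots, the distinct causes $c_1,\dots,c_n$, to a single *leaf gate* $r$. Every non-root node is a *dual* or *direct* gate. The leaf gate is at level 1, the gates feeding it are at level 2, and so on. Gates at adjacent levels have opposite types.

According to its type, each gate has sets $A_1,\dots,A_\eta$ and a *neutral value* $a$:

$$
\begin{array}{lll}
\text{dual:} & A_j=\{0,\dots,j-1\}, & a=0;\\
\text{direct:} & A_j=\{j,\dots,\eta\}, & a=\eta.
\end{array}
$$

For both types, let $A_0=\{0,\dots,\eta\}$ and $A_*=\{\eta+1\}$, and let $S=\{0,1,\dots,\eta,*\}$. The value $a$ lies in every $A_s$ except $A_*$, and the value $\eta+1$ lies in $A_*$ only.

From now on, *fix an arbitrary assignment of values to the causes*. Call a node $v$ *active* if its subtree contains an active cause, and *idle* otherwise. The model gives $v$ a distribution $\pi_v$ of the effect, produced by the causes in its subtree alone. If $v$ is idle, then $\pi_v=\delta_0$. If $v$ is an active cause, then $\pi_v$ is its given single-causal distribution. If $g$ is an active gate, then $\pi_g$ is the distribution determined by

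$$
\pi_g(A_j)=\prod_{u\text{ an active input of }g}\pi_u(A_j)\qquad(j=1,\dots,\eta),\tag{1}
$$

where the sets $A_j$ are those of $g$. These are Eqns. (9) and (10) of [1], applied with inactive causes removed from the NAT. The CPT of the model is $P(e\mid c_1,\dots,c_n)=\pi_r(e)$.

## 3. MF of NAT Models

We restate the MF of [1] in two steps. We first give every gate its extended form, and then delete some values near the leaf.

### 3.1. Extended Gate MFs

Each gate has auxiliary variables $d_1,\dots,d_\eta\in\{0,1,2\}$ and an output variable $h\in\{0,\dots,\eta+1\}$. The output of the leaf gate is $e$, and the other outputs are called *internal*. Each input variable $x$ of the gate, whether a cause or an internal variable, has $\eta$ *link potentials* $f(d_j,x)$, given in Table 1.

Table 1: Link potentials $f(d_j,x)$, where $A_j$ belongs to the receiving gate

| input $x$ | $d_j=0$ | $d_j=1$ | $d_j=2$ |
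|---|---|---|---|
| active cause $c$ | $\pi_c(A_j)$ | $1$ | $0$ |
| inactive cause $c$ | $1$ | $1$ | $1$ |
| internal variable $b$ | $[b\in A_j\text{ or }b=\eta+1]$ | $[b\le\eta]$ | $[b=\eta+1]$ |

The gate also has a *family potential* $f(d_1,\dots,d_\eta,h)$. It vanishes except at the configurations $d^s$ ($s\in S$) of Table 2. At $d^s$ it is the vector $\varphi_s$, indexed by $h$. For both gate types, $\varphi_*=\delta_{\eta-a}-\delta_a+\delta_{\eta+1}$.

Table 2: Nonzero sections of the family potential

| $s$ | configuration $d^s$ | $\varphi_s$ (dual) | $\varphi_s$ (direct) |
|---|---|---|---|
| $0$ | $(1,\dots,1)$ | $\delta_\eta$ | $\delta_0$ |
| $j=1,\dots,\eta$ | $d_j=0$, all others $1$ | $\delta_{j-1}-\delta_j$ | $\delta_j-\delta_{j-1}$ |
| $*$ | $(2,0,\dots,0)$ | $\delta_\eta-\delta_0+\delta_{\eta+1}$ | $\delta_0-\delta_\eta+\delta_{\eta+1}$ |

In [1], the dual version is called EDu (Table 11 there), and the direct version is called EDi (Tables 4 (left), 13 and 15 there).

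### 3.2. The MF of a NAT

**Definition 1.** *The* **MF** *of a NAT model is obtained by giving every gate its extended MF and deleting the following values.*

1. *If the leaf gate is direct, delete the value $\eta+1$ of $e$.*
2. *If the leaf gate is dual, delete the value $\eta+1$ of $e$ and of each level-2 output, and the value $2$ of each auxiliary variable of the leaf gate.*

The gates that lose values are precisely the MDu and MDi gates of [1] (Tables 2, 4, 9 and 13 there), placed according to Table 6 there.

When $\eta=1$, the **amended MF** is obtained by changing $f(d_1=0,b=2)$ from 1 to 0 for every internal variable $b$ that has the value 2.

The *Marginalized Potential Product* (MPP) $f(e,c_1,\dots,c_n)$ is the product of all potentials, summed over all auxiliary and internal variables.

## 4. Exactness of MF of NAT Models

In this section, the MF is understood to be amended when $\eta=1$.

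### 4.1. Properties of a Single Gate

Def. 2 gives the vector that a node should present to a gate with neutral value $a$. It merges the two output traits of [1] (Defs. 5 and 7 there).

**Definition 2.** *For $a\in\{0,\eta\}$, the* **code** *of a node $v$ is*

$$
\kappa_v^a=\begin{cases}\pi_v & \text{if } v \text{ is active},\\ \delta_a+\delta_{\eta+1} & \text{if } v \text{ is idle}.\end{cases}
$$

Consider a gate $g$ with neutral value $a$ and sets $A_s$. For any node $v$ and $1\le j\le\eta$,

$$
\big(\kappa_v^a(A_0),\ \kappa_v^a(A_j),\ \kappa_v^a(A_*)\big)=
\begin{cases}(1,\ \pi_v(A_j),\ 0) & \text{if } v \text{ is active},\\ (1,\ 1,\ 1) & \text{if } v \text{ is idle}.\end{cases}\tag{2}
$$

A gate is idle exactly when all its inputs are idle. Hence Eqns. (1) and (2) give a product rule over *all* inputs $u$ of $g$:

$$
\kappa_g^a(A_s)=\prod_u\kappa_u^a(A_s)\qquad(s\in S).\tag{3}
$$

Prop. 1 says that the link potentials measure an input on the sets $A_s$, and that the family potential recovers a distribution from its measurements.

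**Proposition 1.** *The following holds in the extended MF of a gate with neutral value $a$.*

1. *For each $s\in S$, each input cause $c$ and each internal input $b$,*
$$\prod_{i=1}^{\eta} f(d_i^s,c)=\kappa_c^a(A_s)\qquad\text{and}\qquad\prod_{i=1}^{\eta} f(d_i^s,b)=[b\in A_s].$$
2. *For each distribution $\pi$ on $\{0,\dots,\eta\}$, we have $\sum_{s=0}^{\eta}\pi(A_s)\,\varphi_s=\pi$.*

Proof: For statement 1, read Table 1 at $s=0$, $s=j$ and $s=*$. An active cause gives the products $1$, $\pi_c(A_j)$ and $0$, and an inactive cause always gives 1. This agrees with Eqn. (2). An internal value $b\le\eta$ gives $1$, $[b\in A_j]$ and $0$. The value $b=\eta+1$ gives $0$, $0$ and $1$. Here the middle 0 comes from a factor with $d_i=1$ when $\eta\ge2$, and from the amendment when $\eta=1$.

For statement 2, by linearity it suffices to take $\pi=\delta_k$. For dual and direct gates respectively, the sum is

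$$
\delta_\eta+\sum_{j=k+1}^{\eta}(\delta_{j-1}-\delta_j)\qquad\text{and}\qquad\delta_0+\sum_{j=1}^{k}(\delta_j-\delta_{j-1}).
$$

Both telescope to $\delta_k$. □

### 4.2. Soundness of the MF

**Theorem 1.** *For any NAT model with $\eta\ge2$, the MPP of its MF satisfies*

$$f(e,c_1,\dots,c_n)=P(e\mid c_1,\dots,c_n).$$

*For any NAT model with $\eta=1$, the same holds for its amended MF.*

Proof: First make none of the deletions of Def. 1. For a gate $g$, multiply the potentials of all gates in its subtree, and sum out all auxiliary and output variables except the output of $g$. Call the resulting vector $M_g$. We show by induction on the size of the subtree that a gate $g$ with neutral value $a$ satisfies

$$M_g=\kappa_g^{\eta-a}.\tag{4}$$

Distinct inputs of $g$ have disjoint subtrees, and the family potential vanishes outside the configurations $d^s$. By distributivity,

$$M_g=\sum_{s\in S}\varphi_s\prod_u\lambda_u(s),$$

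where $u$ ranges over the inputs of $g$, and

$$
\lambda_u(s)=\begin{cases}\prod_i f(d_i^s,u) & \text{if } u \text{ is a cause},\\[2pt] \sum_b M_u(b)\prod_i f(d_i^s,b) & \text{if } u \text{ is a gate}.\end{cases}
$$

An input gate $u$ has neutral value $\eta-a$, so $M_u=\kappa_u^a$ by the inductive hypothesis. Thus Prop. 1 (1) gives $\lambda_u(s)=\kappa_u^a(A_s)$ for both kinds of input. By Eqn. (3),

$$M_g=\sum_{s=0}^{\eta}\kappa_g^a(A_s)\,\varphi_s\;+\;\kappa_g^a(A_*)\,\varphi_*.\tag{5}$$

Apply Prop. 1 (2) to the restriction of $\kappa_g^a$ to $\{0,\dots,\eta\}$. If $g$ is active, the first sum in Eqn. (5) is $\pi_g$ and the last term is 0. If $g$ is idle, the first sum is $\delta_a$ and the last term is $\varphi_*=\delta_{\eta-a}-\delta_a+\delta_{\eta+1}$. In both cases Eqn. (4) follows.

Now make the deletions. If the leaf gate $r$ is direct, then $a=\eta$, and the MPP is $M_r=\kappa_r^0$ restricted to $\{0,\dots,\eta\}$. This restriction is $\pi_r$, whether $r$ is active or idle.

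If $r$ is dual, then $a=0$. Deleting the auxiliary value 2 removes just the last term of Eqn. (5). Deleting the value $\eta+1$ at level 2 changes no remaining term, because $\lambda_u(s)=M_u(A_s)$ for an input gate $u$, and $\eta+1\notin A_s$ for $s\ne *$. The MPP is therefore the first sum in Eqn. (5), which is $\pi_r$ if $r$ is active and $\delta_0=\pi_r$ if $r$ is idle.

Since the assignment to the causes was arbitrary, the theorem follows. □

## 5. On Binary Effects

The definitions in [1] allow $\eta=1$, and Theorem 9 there does not exclude it. Example 1 shows that the unamended statement fails in this case.

**Example 1.** *Take the NAT of Example 1 in [1], where $\eta=1$ and two dual gates, each over two causes, feed a direct leaf gate. Let all four causes be inactive, and use the unamended potentials. Each dual gate outputs $\varphi_0+\varphi_1+\varphi_*=\delta_1+\delta_2$. By Table 1, it contributes the factors $2,1,1$ to the leaf gate at $d_1=0,1,2$. The two gates together contribute $4,1,1$. By Table 2, the MPP is*

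$$4(\delta_1-\delta_0)+\delta_0+(\delta_0-\delta_1)=-2\,\delta_0+3\,\delta_1,$$

*whereas the correct distribution is $\delta_0$.*

The proofs of Props. 7 and 10 in [1] use an auxiliary variable $d_i$ with $i\ne j$, which exists only when $\eta\ge2$. The experiments in [1] use ternary variables and are unaffected. If a NAT is a single gate, or has two levels and a dual leaf gate, then the amended entry does not occur. For those NATs, Theorem 1 covers the original potentials when $\eta=1$ as well.

## 6. Space Complexity

The proof uses only $\eta+2$ of the $3^\eta$ auxiliary configurations of a gate. They can be made the states of one variable, as Díez and Galán [4] did for noisy-MAX.

**Corollary 1.** *Consider a NAT model over $n$ causes, each with at most $m+1$ values, in which every gate has at least two inputs. Its CPT is the MPP of a factorization with one auxiliary variable per gate and $O(n\,\eta\,(m+\eta))$ potential entries in total.*

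Proof: Start from the MF, amended if $\eta=1$. At each gate, replace $d_1,\dots,d_\eta$ by one variable $s\in S$, omitting $*$ at a dual leaf gate. Give each input $x$ the single link potential $\prod_i f(d_i^s,x)$, and use $\varphi_s(h)$ as the family potential. Only zero terms are dropped from the MPP, so Theorem 1 applies.

There are $n$ links from causes, each with at most $(m+1)(\eta+2)$ entries. There are fewer than $n$ gates, so there are fewer than $n$ internal links and fewer than $n$ family potentials. Each of these has at most $(\eta+2)^2$ entries. □

For $m=\eta$, this gives $O(n\eta^2)$ entries, compared with $O(n\eta(6\eta+3^\eta))$ in [1].

## 7. Conclusion

The exactness of the MF of NAT models reduces to the product rule in Eqn. (3) and a telescoping sum. Dual and direct gates need no separate inductions, and the smaller gate MFs near the leaf are restrictions of the extended ones. The theorem of Xiang and Jin holds as stated when the effect has at least three values. For binary effects, it holds after one entry of the potentials on internal links is changed.
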